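\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[plain]{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Extensive-Form Proper Equilibria of Two-Player Zero-Sum Games\\
with Perfect Recall from a Single Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Ganzfried's theorem that an exact extensive-form
(agent-normal-form) proper equilibrium can be found in deterministic
polynomial time, for explicitly represented finite two-player zero-sum games
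with perfect recall and rational data. The algorithm writes down one linear
feasibility problem, whose unknowns are the coefficients of polynomials.
Every solution describes an $\eps$-proper profile for all small $\eps$ at
once, and each probability in the limiting equilibrium is the quotient of two
of its coordinates. No vertex, basis, or determinant has to be computed.
Properness comes from letting each agent name a shortlist of every length.
This requires only bounds and sums, and makes the Birkhoff--von Neumann
theorem unnecessary. We recover the full theorem, including the threshold
$\eps_0$ and the rational-function witness.
\end{abstract}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.21\textwidth}
>{\raggedright\arraybackslash}p{0.41\textwidth}
>{\raggedright\arraybackslash}p{0.32\textwidth}@{}}
\toprule
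\textbf{Step} & \textbf{Original proof~\cite{Ganzfried26}} & \textbf{This proof}\\
\midrule
Local trembles & Hull of $m!$ points, made compact by the Birkhoff--von Neumann
theorem & $m$ vectors in $[0,1]^m$ with prescribed sums\\
Linear programming & Up to $n+1$ calls to isolate a vertex, with bit lengths
controlled across calls & One call, returning any feasible point\\
Validity for all small $\eps$ & Basis completion, stable signs of all minors,
and constancy of rank & Immediate from nonnegative coefficients\\
Rational functions & Evaluation and interpolation of determinants &
Given by the LP solution\\
\bottomrule
\end{tabular}
\caption{The two proofs compared. Here $m$ counts the actions at an information
set and $n$ the variables of the perturbed equilibrium system.}
\label{tab:compare}
\end{table}

\section{Introduction}

Nash equilibrium says little about play in the parts of a game tree that the
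equilibrium itself avoids. Selten~\cite{Selten75} disciplined such play by
assigning an agent to each information set and letting every agent err with
small probability. Myerson's properness~\cite{Myerson78} adds that a costlier
error must be much rarer than a cheaper one. Imposing this on Selten's agents
gives \emph{extensive-form proper equilibrium}~\cite{vanDamme83,Kohlberg86}.

Ganzfried~\cite{Ganzfried26} recently proved that such an equilibrium can be
computed exactly in polynomial time, given the tree of a two-player zero-sum
game with perfect recall and rational data. His proof, the only one we know
of, first builds a linear system depending on $\eps$ whose solutions are
$\eps$-proper. It then finds a vertex of that system at a tiny numerical
$\eps_0$, completes it to a basis, shows that the basis survives as $\eps$
decreases, and reconstructs the dependence on $\eps$ by interpolation.

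The second stage can be replaced by a direct search for the answer. Substitute
$1/\eps=K+s$ for a large integer $K$, and ask for a solution whose numerators
and common denominator are polynomials in $s$ with \emph{nonnegative
coefficients}. This is an ordinary linear program in the coefficients, and any
solution is evidently valid for all $s\ge0$. It remains only to see that a
solution exists, which follows from Cramer's rule and the pigeonhole principle.

\paragraph{Contributions.}
The theorem is Ganzfried's, and our contribution is the proof. It differs from
his in two main respects, detailed in Table~\ref{tab:compare}: (i) the single
coefficient program takes the place of the stable-basis procedure and its
analysis; and (ii) the local perturbation has polynomial size by definition, so
no representation theorem is needed. We also put both players in one polytope,
which leaves one primal and one dual vector. From~\cite{Ganzfried26} we keep
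the ideas of scaling local constraints by the predecessor's realization weight,
of testing a saddle point against a deviation at one information set, and of
forming behavioral ratios before taking limits.

\section{Related Algorithms and Techniques}
\label{sec:related}

For two-player zero-sum trees with perfect recall, polynomial-time algorithms
are also known for normal-form proper~\cite{Miltersen08,Zhang26},
quasi-perfect~\cite{Miltersen10}, extensive-form perfect~\cite{Farina17}, and
quasi-proper~\cite{Hansen21} equilibria. The normal-form proper and
quasi-proper results do not give the present one, as an example
in~\cite{Ganzfried26} shows.

Kohlberg and Mertens~\cite{Kohlberg86} enforced properness by confining
strategies to a permutahedron. Compact descriptions of permutahedra turn this
idea into algorithms in~\cite{Sorensen12,Hansen21,Ganzfried26}. Our perturbed
set is a weighted Minkowski sum of hypersimplices. Such sums are known to be
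permutahedra~\cite{Postnikov09}, and the same decomposition underlies linear
programs for ordered weighted averages~\cite{Ogryczak03}. These facts suggested
the definition, but the proof does not use them.

Linear programs that depend on a large or small parameter go back at least to
Jeroslow~\cite{Jeroslow73}. Farina, Gatti, and Sandholm~\cite{Farina18} solve
those arising from trembles by finding a stable basis. The closest precedent
for our approach is the work of Bresler, Guo, and Polyanskiy~\cite{Bresler22}.
They decide local feasibility of one-parameter polynomial linear programs in
polynomial time, by reducing it to a search for polynomial solutions.
Polynomial solutions with coefficientwise positivity certificates, in the style
of P\'olya's theorem, are also standard in robust
control~\cite{Bliman04,Oliveira07}. We therefore claim neither the tractability
of such systems nor the use of coefficients as unknowns. Section~\ref{sec:limit}
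proves directly that, after an explicit shift, one feasibility problem suffices.

\section{Game Model and Main Theorem}
\label{sec:model}

The input is a finite two-player zero-sum game tree with perfect recall, listed
node by node. Payoffs and chance probabilities are rational, the latter possibly
zero, and the whole description has $L$ bits. Let $\calH_i$ be the collection of
player $i$'s information sets, and let $\calH=\calH_1\cup\calH_2$. Each
$h\in\calH$ has a set $A(h)$ of $m_h\ge1$ actions. A behavioral profile
$b=(b_1,b_2)$ gives a distribution $b_h$ on every $A(h)$, and $U_1=-U_2$ denotes
the expected payoff. For $h\in\calH_i$, let $V_h(a;b)$ be player $i$'s expected
payoff when $b_h$ alone is replaced by the pure action $a$. Under perfect recall
a play meets $h$ at most once, so
\begin{equation}
 U_i(b')=\sum_{a\in A(h)}b'_h(a)\,V_h(a;b)
 \qquad\text{whenever $b'$ agrees with $b$ outside $h$.}
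 \label{eq:affine}
\end{equation}

\begin{definition}[Extensive-form properness]\label{def:proper}
Let $0<\eps<1$. Call $b$ \emph{$\eps$-proper} if all its probabilities are
positive and, for every $h\in\calH$ and $a,c\in A(h)$,
\[
 V_h(a;b)<V_h(c;b)\quad\Longrightarrow\quad b_h(a)\le\eps\,b_h(c).
\]
An \emph{extensive-form proper equilibrium} is a limit of $\eps_k$-proper
profiles along some sequence $\eps_k\downarrow0$.
\end{definition}

\begin{theorem}[Ganzfried~\cite{Ganzfried26}]\label{thm:main}
There is a deterministic algorithm that takes an explicitly represented finite
two-player zero-sum game with perfect recall and rational data, runs in time
polynomial in $L$, and returns
\begin{enumerate}
\item[(a)] an extensive-form proper equilibrium $b^*$, with exact rational
probabilities at all information sets;
\item[(b)] a rational $\eps_0>0$ and rational functions $b_h(a;\eps)$ such that
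$b(\eps)$ is $\eps$-proper whenever $0<\eps\le\eps_0$, and $b(\eps)\to b^*$ as
$\eps\downarrow0$.
\end{enumerate}
The entire output has encoding length polynomial in $L$.
\end{theorem}

We rely on the following textbook facts; see Schrijver~\cite{Schrijver86}.
\begin{itemize}
\item \emph{Minimax.} For a bilinear function on a product of two nonempty
polytopes, $\min\max=\max\min$.
\item \emph{Duality.} If $\max\{g^\top z:z\ge0,\ Ez\le e\}$ is finite, it equals
$\min\{e^\top\lambda:\lambda\ge0,\ E^\top\lambda\ge g\}$.
\item \emph{Basic solutions.} A feasible system $Mw=d$, $w\ge0$ has a solution
whose support indexes linearly independent columns of $M$.
\item \emph{Khachiyan's theorem.} A rational solution of a feasible system of
rational linear inequalities can be found in deterministic polynomial time.
\end{itemize}

\section{Local Perturbations by Shortlists}
\label{sec:local}

It is convenient to use the parameter $t=1/\eps>1$. Imagine that an agent with
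$m$ actions names a shortlist of each length $k=1,\dots,m$. An action earns
weight $t^{m-k}$ for appearing on the list of length $k$, and is played with
probability proportional to its total weight. We allow fractional lists, so a
list of length $k$ is a point of
\[
 Y_{m,k}=\Bigl\{u\in[0,1]^m:\ \sum_a u(a)=k\Bigr\}.
\]
Lists $y_k\in Y_{m,k}$ for $k=1,\dots,m$ then produce the probability vector
\begin{equation}
 \beta=\frac{1}{W_m(t)}\sum_{k=1}^m t^{m-k}y_k,
 \qquad\text{where}\quad W_m(t)=\sum_{k=1}^m k\,t^{m-k}.
 \label{eq:mix}
\end{equation}
Its entries are positive, because $y_m$ is the all-ones vector.

\begin{lemma}[Optimal lists]\label{lem:lists}
Let $v\in\R^m$, and suppose that each $y_k$ maximizes $v^\top u$ over
$u\in Y_{m,k}$. If $v_a<v_c$, then $t\,\beta(a)\le\beta(c)$.
\end{lemma}
\begin{proof}
Let $T$ be the set of actions whose value exceeds $v_a$, and let $j=|T|$. Each
$y_k$ either equals $1$ throughout $T$ or vanishes outside $T$, since otherwise
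moving a little mass into $T$ would improve it. Its total mass is $k$. Hence it
vanishes outside $T$ if $k\le j$, and it equals $1$ on $T$ if $k\ge j$. As
$a\notin T$ and $c\in T$,
\[
 t\,W_m(t)\beta(a)\le t\sum_{k=j+1}^m t^{m-k}
 \le\sum_{k=j}^m t^{m-k}\le W_m(t)\beta(c).\qedhere
\]
\end{proof}

For instance, if $v_1>v_2>v_3$, the optimal lists are $\{1\}$, $\{1,2\}$, and
$\{1,2,3\}$, and $\beta$ is proportional to $(t^2+t+1,\ t+1,\ 1)$.

\section{One Sequence-Form Polytope for Both Players}
\label{sec:polytope}

We use the sequence form~\cite{Koller96}. By perfect recall, all nodes of $h$
are preceded by the same sequence $\sigma(h)$ of their owner's moves. The
\emph{sequences} are the empty one $\varnothing$, which the players share, and
the extensions $\sigma(h)a$. The realization weights of a profile $b$ are
defined by $r(\varnothing)=1$ and $r(\sigma(h)a)=r(\sigma(h))\,b_h(a)$.

Fix $t>1$. A \emph{list profile} $y$ selects $y_{hk}\in Y_{m_h,k}$ for all
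$h\in\calH$ and $1\le k\le m_h$. It determines a behavioral profile $b$
through~\eqref{eq:mix}, and hence weights $r$. Put
$x_{hk}=r(\sigma(h))\,y_{hk}$ and $z(y)=(r,x)$. Let $\calZ_t$ be the set of all
nonnegative vectors $(r,x)$ with $r(\varnothing)=1$ that satisfy, for all $h$,
$k$, and $a$,
\begin{equation}
\begin{gathered}
 x_{hk}(a)\le r(\sigma(h)),\qquad
 \sum_{c\in A(h)}x_{hk}(c)=k\,r(\sigma(h)),\\
 W_{m_h}(t)\,r(\sigma(h)a)=\sum_{j=1}^{m_h}t^{m_h-j}x_{hj}(a).
\end{gathered}
\label{eq:polytope}
\end{equation}

\begin{lemma}[Exact description]\label{lem:polytope}
The points of $\calZ_t$ are exactly the vectors $z(y)$, and all of them have
$r>0$.
\end{lemma}
\begin{proof}
Multiplying the definition of $Y_{m_h,k}$ and equation~\eqref{eq:mix} by
$r(\sigma(h))$ shows that $z(y)\in\calZ_t$. Conversely, let
$(r,x)\in\calZ_t$. The constraints with $k=m_h$ force
$x_{h,m_h}(a)=r(\sigma(h))$, so $W_{m_h}(t)\,r(\sigma(h)a)\ge r(\sigma(h))$.
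Induction on sequence length gives $r>0$. Dividing~\eqref{eq:polytope} by
$r(\sigma(h))$ now shows that $y_{hk}=x_{hk}/r(\sigma(h))$ is a list profile
with $z(y)=(r,x)$.
\end{proof}

In particular, $\calZ_t$ is a nonempty polytope inside the unit cube, and each
of its points carries the behavioral profile
$b_h(a)=r(\sigma(h)a)/r(\sigma(h))$. Writing each equation as two inequalities,
we have $\calZ_t=\{z\ge0:E(t)z\le e\}$, where $E$ has entries in $\Z[t]$ and $e$
is an integer vector.

\section{From a Linear System to Properness}
\label{sec:system}

For a leaf $\omega$, let $\pi(\omega)$ be the product of the chance
probabilities leading to it, $\sigma_i(\omega)$ the sequence of player $i$'s
moves, and $u_1(\omega)$ the payoff to player~1. Define a rational matrix $B$,
independent of $t$, by
\[
 z^\top Bz'=\sum_\omega \pi(\omega)\,u_1(\omega)\,
 r(\sigma_1(\omega))\,r'(\sigma_2(\omega))
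 \qquad\text{for } z=(r,x),\ z'=(r',x').
\]
As in von Neumann's symmetrization of a matrix game~\cite{Brown50}, set
$G=B-B^\top$. If $z,z'\in\calZ_t$ carry the profiles $b,b'$, then
\begin{equation}
 (z')^\top Gz=U_1(b'_1,b_2)-U_1(b_1,b'_2).
 \label{eq:gain}
\end{equation}
When $b'$ differs from $b$ only in the strategy of one player $i$, the
right-hand side is that player's gain $U_i(b')-U_i(b)$. Consider the following
system in $(z,\lambda)$:
\begin{equation}
 E(t)z\le e,\qquad Gz\le E(t)^\top\lambda,\qquad e^\top\lambda\le0,
 \qquad z,\lambda\ge0.
 \label{eq:system}
\end{equation}

\begin{lemma}[Solutions are proper]\label{lem:proper}
For every $t>1$, system~\eqref{eq:system} is feasible, and in every solution
$z$ carries a $(1/t)$-proper profile.
\end{lemma}
\begin{proof}
By duality, a point $z\in\calZ_t$ extends to a solution if and only if
\begin{equation}
 (z')^\top Gz\le0\qquad\text{for all }z'\in\calZ_t.
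 \label{eq:nogain}
\end{equation}
Such a point exists, because minimax on $\calZ_t\times\calZ_t$ and the skew
symmetry of $G$ give
\[
 \min_z\max_{z'}\,(z')^\top Gz=\max_{z'}\min_z\,(z')^\top Gz
 \le\max_{z'}\,(z')^\top Gz'=0.
\]

Now let $z\in\calZ_t$ satisfy~\eqref{eq:nogain}. By Lemma~\ref{lem:polytope},
$z=z(y)$ for some $y$, and its profile $b$ has positive entries. Obtain $y'$ by
replacing a single list $y_{hk}$ with any $u\in Y_{m_h,k}$. This changes $b$
only at $h$. Therefore \eqref{eq:nogain}, \eqref{eq:gain}, \eqref{eq:affine},
and \eqref{eq:mix} yield
\[
 0\ge z(y')^\top Gz
 =\frac{t^{m_h-k}}{W_{m_h}(t)}\sum_{a\in A(h)}
 \bigl(u(a)-y_{hk}(a)\bigr)V_h(a;b).
\]
So every list at $h$ is optimal for $v=V_h(\cdot\,;b)$, and
Lemma~\ref{lem:lists} gives the properness inequalities.
\end{proof}

After we clear the denominators of $G$ and add slack variables,
\eqref{eq:system} takes the form
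\begin{equation}
 M(t)\,w=d,\qquad w\ge0.
 \label{eq:standard}
\end{equation}
Here $M$ is an $R\times n$ matrix over $\Z[t]$, $d\in\Z^R$, and $w$ consists of
$z$, $\lambda$, and the slacks.

\section{One Linear Program for All Small Perturbations}
\label{sec:limit}

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its
coefficients. This norm satisfies $\|PQ\|\le\|P\|\,\|Q\|$. Let $D$ be the
largest degree in $M$, let $C\ge1$ be the sum of the norms of all entries of
$[M\mid d]$, and put
\begin{equation}
 N=RD,\qquad K=C^R+1.
 \label{eq:constants}
\end{equation}
The \emph{coefficient program} asks for polynomials $p_0$ and
$p=(p_1,\dots,p_n)$ in a variable $s$, of degree at most $N$, such that
\begin{equation}
 M(K+s)\,p(s)=p_0(s)\,d,\qquad p_0(0)=1,\qquad
 \text{all coefficients of $p_0,\dots,p_n$ are $\ge0$.}
 \label{eq:LP}
\end{equation}
The first condition is an identity in $s$. Comparing powers of $s$ therefore
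makes~\eqref{eq:LP} a linear feasibility problem in the unknown coefficients,
with integer data and no parameter. The shift by $K$ is there for the following
classical reason.

\begin{lemma}[Shifting past the roots]\label{lem:shift}
If $P\in\Z[t]$ has positive leading coefficient and $\|P\|<K$, then $P(K+s)$ has
nonnegative coefficients and $P(K)>0$.
\end{lemma}
\begin{proof}
Let $\ell=\deg P$. At a complex number $\zeta$ with $|\zeta|\ge K$, the leading
term has modulus at least $|\zeta|^\ell$, while the other terms total at most
$\|P\|\,|\zeta|^{\ell-1}<|\zeta|^\ell$. So all roots of $P$ have modulus less
than $K$, and all roots of $P(K+s)$ have negative real part. Thus $P(K+s)$ is a
positive constant times a product of real factors $s+\alpha$ and
$s^2+\alpha s+\gamma$ with $\alpha,\gamma>0$.
\end{proof}

\begin{lemma}[Feasibility]\label{lem:feasible}
The coefficient program~\eqref{eq:LP} has a solution.
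\end{lemma}
\begin{proof}
For each integer $t\ge2$, system~\eqref{eq:standard} is feasible by
Lemma~\ref{lem:proper}, so it has a basic solution. Apply Cramer's rule to a
nonsingular square submatrix of $M(t)$ whose columns are the support of that
solution. This expresses the solution as $(P_1(t),\dots,P_n(t))/P_0(t)$, where
each polynomial $P_j$ is zero or, up to sign, a minor of $[M\mid d]$. Choose the
signs so that $P_0(t)>0$.

There are only finitely many such tuples $(P_0,\dots,P_n)$, so one tuple serves
for infinitely many integers $t\ge2$. At all of these,
\[
 M(t)\,(P_1(t),\dots,P_n(t))^\top=P_0(t)\,d,\qquad
 P_0(t)>0,\qquad P_1(t),\dots,P_n(t)\ge0.
\]
It follows that the equation is a polynomial identity, that $P_0\ne0$, and that
every nonzero $P_j$ has positive leading coefficient.

A minor has degree at most $RD=N$. By the permutation expansion, its norm is at
most the product, over its rows, of the sum of the norms in the row. This
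product is at most $C^R<K$. Lemma~\ref{lem:shift} now shows that the polynomials
$p_j(s)=P_j(K+s)/P_0(K)$ satisfy~\eqref{eq:LP}.
\end{proof}

\section{The Algorithm and Its Consequences}
\label{sec:algorithm}

Write $p_\sigma$ for the entry of $p$ in the position of the variable
$r(\sigma)$, and $[s^\ell]p_\sigma$ for its coefficient of $s^\ell$.

\begin{algorithm}[ht]
\caption{A proper equilibrium from one linear program}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Form the system~\eqref{eq:standard} and the integers $N,K$
of~\eqref{eq:constants}.
\STATE Find any rational solution of~\eqref{eq:LP} by a polynomial-time LP
algorithm.
\STATE \textbf{return}
$b_h^*(a)=[s^\ell]p_{\sigma(h)a}\big/[s^\ell]p_{\sigma(h)}$, where
$\ell=\deg p_{\sigma(h)}$, for all $h$ and $a$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step~2 of Algorithm~\ref{alg:main} succeeds by Lemma~\ref{lem:feasible}. Put
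$\eps_0=1/K\le1/2$. For $0<\eps\le\eps_0$, the number $s=1/\eps-K$ is
nonnegative, so $p(s)\ge0$ and $p_0(s)\ge1$. Hence $p(s)/p_0(s)$
solves~\eqref{eq:standard} at $t=1/\eps$. By Lemmas~\ref{lem:polytope}
and~\ref{lem:proper}, every $p_\sigma(s)$ is positive and
\begin{equation}
 b_h(a;\eps)=\frac{p_{\sigma(h)a}(1/\eps-K)}{p_{\sigma(h)}(1/\eps-K)}
 \label{eq:witness}
\end{equation}
is an $\eps$-proper profile. The ratio $p_{\sigma(h)a}(s)/p_{\sigma(h)}(s)$
stays in $(0,1]$ as $s\to\infty$, so the degree of its numerator does not exceed
that of its denominator. It therefore converges to the number $b_h^*(a)$ of
Step~3, and $b^*$ is an extensive-form proper equilibrium.

For the running time, note that $n,R=O(1+\sum_h m_h^2)$ and $D\le\sum_h m_h$.
Each entry of $B$ is a sum, over leaves, of products of input numbers along a
path. So $M$ and $d$ can be built in polynomial time, and both $\log_2C$ and
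$\log_2K\le R\log_2C+1$ are polynomial in $L$. Program~\eqref{eq:LP} has
$(n+1)(N+1)$ nonnegative variables and at most $R(N+D+1)+1$ equations. Its data
come from the binomial expansion of $M(K+s)$ and from $d$, and are integers of
absolute value at most $C(K+1)^D$. By Khachiyan's theorem, Step~2 takes
polynomial time, so its output has polynomial length. Finally, multiply the
numerator and denominator of~\eqref{eq:witness} by $\eps^N$. This replaces each
$s^j$ by $(1-K\eps)^j\eps^{N-j}$ and, in polynomial time, writes the witness as
a quotient of explicit polynomials in $\eps$.
\end{proof}

\paragraph{Equilibrium in the Original Game.}
The profile $b^*$ also withstands deviations at many information sets together.
Let $\widehat b$ agree with $b^*$ except in player $i$'s strategy. Since
$Y_{m,1}$ is the full simplex, there is a list profile $y'$ with
$y'_{h1}=\widehat b_h$ for all $h$. By~\eqref{eq:mix}, its behavior tends to
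$\widehat b$ as $t\to\infty$. Apply~\eqref{eq:nogain} with $z'=z(y')$ to the
solutions behind~\eqref{eq:witness}. Passing to the limit in~\eqref{eq:gain}
gives $U_i(\widehat b)\le U_i(b^*)$, so $b^*$ is a Nash equilibrium of the
two-player game.

\paragraph{Scope and Limitations.}
Determinants and the particular values of $N$ and $K$ serve only to guarantee
that~\eqref{eq:LP} is feasible and of polynomial size. A solution for any degree
bound and any integer $K\ge2$ yields a proper equilibrium by the same formula.
Ties, degeneracy, vanishing realization weights, and chance moves of probability
zero need no separate treatment. The price of the shorter argument is that the
coefficient program has about $N+1$ times as many variables
as~\eqref{eq:standard}. We claim no improvement in running time
over~\cite{Ganzfried26}, and, as there, the bound concerns bit complexity.

\end{document}
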